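\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\sss}{\sigma_{SS}}
\newcommand{\View}{\mathsf{View}}

\title{A Short Proof of Differential Secrecy for Norm Verification\\
and Robust Vector Summation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Servers that add up secret-shared vectors need a way to reject contributions of large norm. Talwar~\cite{Tal22} showed that a noisy random projection does this at no extra cost to the clients, if secrecy is measured as in differential privacy.

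We give a shorter, self-contained proof of this result. Replacing a client's input by zero can be concealed exactly by translating two Gaussian vectors held by one honest server. The protocol is therefore its own simulator, and its privacy follows from one moment calculation. The proof uses no composition theorem and no conditioning on a well-behaved projection. It recovers the original guarantees with less noise, and gives a calibration that is valid for every $\eps>0$.
\end{abstract}

\section{Introduction}

Suppose that each of $n$ clients holds a vector in the unit ball of $\R^d$, and that $S\ge2$ servers wish to learn the sum. Additive secret sharing hides the individual vectors as long as one server is honest. It also hides a cheating client whose vector is large enough to dominate the sum. The servers thus need to test the norm of a vector that none of them can see.

Talwar~\cite{Tal22} proposed a light-weight test. The client splits its vector $x$ into Gaussian shares. Each server multiplies its share by a common random matrix $W$ and adds noise, and the client is accepted if the sum of the results is short. The main theorem of that work says that this test accepts vectors of norm at most $1$, rejects vectors of norm above a bound $\rho$ that does not depend on $d$, and is \emph{differentially zero knowledge} against any proper subset of the servers. Robust summation follows by testing every client.

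The substance of the theorem is privacy, which the original proof establishes in layers. One simulator handles the shares and is analyzed through the Gaussian mechanism theorem. A second simulator handles the test. Its analysis removes the event that $\|Wx\|$ is large with a tail bound, and then invokes the Gaussian mechanism theorem again. The two guarantees are composed, and the partial sums call for a further simulation.

We replace these layers by one identity. Fix an honest server, with share $z$ and noise $\xi$. During the test it uses them only through
\[
Wz+\xi \;=\; W(z-x)+(\xi+Wx).
\]
Subtracting $x$ from this share turns a sharing of $x$ into a sharing of $0$. To all other servers, an execution on $x$ is therefore \emph{identical} to an execution on $0$ with shifted coins. This holds for every value of the coins, so we never need to work out the distribution of a message, whatever the corrupt servers do. It remains to compare a Gaussian with its translate. The relevant moment has a closed form even after averaging over $W$, and it accounts for the share and the projection at once.

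We obtain Theorems~12--16 of~\cite{Tal22} (in the arXiv numbering) and the summation guarantees, for the same protocol and with the same or better constants. Everything is proved from elementary Gaussian integrals. Two hypotheses that are implicit in~\cite{Tal22} are made explicit. First, the soundness bound needs its denominator to be positive. Second, the privacy proofs there rest on a result for $\eps<1$~\cite[Theorem~A.1]{DR14}, and the main privacy statement is false if no bound on the privacy parameters is imposed (Remark~\ref{rem:large}). Our theorem holds for all $\eps>0$, and implies the original noise bounds throughout the larger range $\eps\le2\ln(4/\delta)$.

\section{Related Work}

The multi-server model with validated inputs is that of Prio~\cite{CB17}. Differential privacy as a security requirement for protocols goes back to Beimel, Nissim and Omri~\cite{BNO08}. The protocols and definitions below are Talwar's~\cite{Tal22}, as is the insight that a public $W$ is harmless if it is random. The completeness and soundness arguments are also his, and we include them so that the whole theorem is proved here. PINE~\cite{ROCT23} later achieved exact norm verification with different protocols, in which the client sends a proof over a finite field.

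Our tools are known ones. Matching two executions by translating their noise is called \emph{randomness alignment}~\cite{ZK17,DWZK19}. Simulating with dummy inputs and correcting the last share is customary in secure computation. Lemma~\ref{lem:shift} is the usual moment, or R\'enyi, analysis of Gaussian noise~\cite{ACG16,BS16,Mir17}, averaged over the shift. The work closest to our calculation is by Greenewald, Yu, Wang and Xu~\cite[Theorem~1]{GYWX24}. In the context of generative models, they prove a R\'enyi-type bound for releasing a Gaussian matrix together with a noisy projection, and our estimate~\eqref{eq:proj} is essentially theirs. What we add is the observation that a single alignment covers the entire protocol, including malicious servers and the final sums, together with a calibration that yields the constants of~\cite{Tal22}.

\section{Definitions}

We follow~\cite{Tal22}. Clients are also called provers and servers are also called verifiers. The verifiers are numbered $0,\dots,S-1$. All norms are Euclidean.

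\begin{definition}
Random variables $P$ and $Q$ are \emph{$(\eps,\delta)$-close}, written $P\approx_{(\eps,\delta)}Q$, if every event $A$ satisfies $\Pr[P\in A]\le e^{\eps}\Pr[Q\in A]+\delta$, and the same holds with $P$ and $Q$ exchanged.
\end{definition}

The \emph{view} of a coalition $T$ consists of its inputs, its coins and the messages it receives.

\begin{definition}\label{def:dzk}
A single-prover protocol is \emph{$(\eps,\delta)$-differentially zero knowledge} (DZK) against $T$ if every strategy of $T$ has a simulator with the following property. Given only the inputs of $T$ and the output of the protocol, the simulator produces a view that is $(\eps,\delta)$-close to the real one, whenever the prover is honest and its input satisfies $\|x\|\le1$.
\end{definition}

\noindent\textbf{Attack Models.} Channels are private. For privacy, the members of $T$ may deviate arbitrarily and adaptively, but some verifier lies outside $T$. For completeness and soundness the verifiers are honest. As in~\cite{Tal22}, the matrix $W$ always has its prescribed distribution, independently of the inputs and of all other coins. Verifier~$0$ draws it if that verifier is trusted, and otherwise it comes from shared randomness.

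\subsection{Secure Summation}\label{sec:sumdef}

Here client $j\in\{1,\dots,n\}$ holds $x_j$ with $\|x_j\|\le1$, and Verifier~$0$ outputs a vector $a$. There are three requirements.
\begin{description}
\item[Correctness:] If everyone is honest, then $a=\sum_jx_j$ with high probability.
\item[Robustness:] If the verifiers are honest, then for each client $j$, honest or not, $\|a-a_{-j}\|\le\rho$ with high probability. Here $a_{-j}$ is the output with client $j$ removed and all else unchanged.
\item[Privacy:] With any one honest client as the prover, and the other clients' inputs held fixed, the protocol is DZK against every coalition that omits some verifier.
\end{description}
A corrupt Verifier~$0$ can choose which clients are summed, so we specify what access to the output means. Once the set of accepted clients is announced, the simulator learns the sum of the honest inputs in that set. If different sets are announced, the one held by the lowest-numbered honest verifier counts. As in~\cite{Tal22}, what the sum itself reveals is accounted for separately.

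\section{Preliminaries}

The first lemma bounds the cost of translating a Gaussian by a random vector.

\begin{lemma}\label{lem:shift}
Let $Z\sim\N(0,I)$ be independent of a random variable $R$, and let the vector $m$ be a function of $R$. For all $\eps,\lambda>0$ and every measurable $f$,
\[
f(R,Z+m)\approx_{(\eps,\delta)}f(R,Z),\qquad\text{where}\quad
\delta=e^{-\lambda\eps}\,\E\exp\Big(\tfrac{\lambda(\lambda+1)}2\|m\|^2\Big).
\]
\end{lemma}
\begin{proof}
Fix $R$, and let $p,q$ be the densities of $Z+m$ and $Z$, in either order. Pointwise,
\[
p\le e^{\eps}q+e^{-\lambda\eps}p^{1+\lambda}q^{-\lambda},
\]
since the last term exceeds $p$ wherever $p>e^\eps q$. Completing the square gives $\int p^{1+\lambda}q^{-\lambda}=\exp(\lambda(\lambda+1)\|m\|^2/2)$. For an event $A$, integrate the inequality over $\{z:f(R,z)\in A\}$ and average over $R$.
\end{proof}

Throughout, $W\in\R^{k\times d}$ has independent $\N(0,1/k)$ entries, and $U\sim\N(0,I_k/k)$. For fixed $x$, the vector $Wx$ is distributed as $\|x\|U$. Integrating coordinate by coordinate gives
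\begin{equation}\label{eq:mgf}
\E\exp\big(kt\|U\|^2/2\big)=(1-t)^{-k/2}\qquad(t<1).
\end{equation}
The following consequence, a case of~\cite[Lemma~1]{LM00}, is needed only for completeness and soundness.

\begin{lemma}\label{lem:tails}
For $\gamma>0$, each of the events $\|U\|^2\ge1+2\gamma+2\gamma^2$ and $\|U\|^2\le1-2\gamma$ has probability at most $e^{-k\gamma^2}$.
\end{lemma}
\begin{proof}
Let $u$ be the threshold, which we may assume is positive. Markov's inequality and~\eqref{eq:mgf} with $t=1-1/u$ bound the probability by $e^{-k(u-1-\ln u)/2}$. In both cases $u-1-\ln u\ge2\gamma^2$, because $\ln(1+2\gamma+2\gamma^2)\le2\gamma$ and $\ln(1-2\gamma)\le-2\gamma-2\gamma^2$.
\end{proof}

From now on $\eps,\eps'>0$ and $\beta,\delta,\delta'\in(0,1)$, and we write
\[
L=\ln(1/\delta),\qquad L'=\ln(1/\delta'),\qquad\gamma=\sqrt{\ln(1/\beta)/k}.
\]

\section{Warm-up: Shifting Secret Shares}\label{sec:share}

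To share $x\in\R^d$, the prover draws independent $g_1,\dots,g_{S-1}\sim\N(0,\sss^2I_d)$ and sends $z_i$ to Verifier~$i$, where
\begin{equation}\label{eq:shares}
z_0=x-\sum_{i\ge1}g_i,\qquad z_i=g_i\quad(i\ge1).
\end{equation}
We illustrate the method on this step alone. Later sections do not depend on the result.

\begin{theorem}\label{thm:share}
Let $T$ be a proper subset of the verifiers, and suppose that $(S-|T|)\sss^2\ge(2L+\eps)/\eps^2$. For $\|x\|\le1$, the shares that $T$ receives on input $x$ are $(\eps,\delta)$-close to those it receives on input $0$.
\end{theorem}
\begin{proof}
If $0\notin T$, these shares do not involve $x$. Otherwise they are unchanged when we replace $x$ by $0$ and subtract $x/(S-|T|)$ from every $g_i$ with $i\notin T$. This translates the standard Gaussian $Z=(g_i/\sss)_{i\notin T}$ by a vector $m$ with $\|m\|^2\le1/((S-|T|)\sss^2)$. For $\lambda=2L/\eps$ the hypothesis gives $(\lambda+1)\|m\|^2\le\eps$, so the error in Lemma~\ref{lem:shift} is at most $e^{-\lambda\eps/2}=\delta$.
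\end{proof}

\section{Differential Zero Knowledge for Norm Verification}\label{sec:norm}

The following is Algorithm~3 of~\cite{Tal22}.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Protocol 1: Norm verification.} Parameters: $k,\sss,\sigma_v,\tau>0$.
\begin{enumerate}
\item The prover sends the shares~\eqref{eq:shares}.
\item The matrix $W$ is drawn and given to all verifiers.
\item Each Verifier~$i$ draws $\xi_i\sim\N(0,\sigma_v^2I_k)$ and computes $y_i=Wz_i+\xi_i$. For $i\ge1$, it sends $y_i$ to Verifier~$0$.
\item Verifier~$0$ computes $v=\sum_{i\ge0}y_i$, accepts if and only if $\|v\|<\tau$, and announces its decision to the other verifiers.
\end{enumerate}
\end{minipage}}
\end{center}

Suppose that the verifiers are honest, and fix any shares, with sum $x$. Then $v=Wx+\sum_i\xi_i$, so
\begin{equation}\label{eq:law}
\|v\|^2\ \text{ is distributed as }\ (\|x\|^2+kS\sigma_v^2)\,\|U\|^2 .
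\end{equation}

\begin{theorem}[Completeness]\label{thm:complete}
Let $\tau^2\ge(1+kS\sigma_v^2)(1+2\gamma+2\gamma^2)$. If everyone is honest and $\|x\|\le1$, then Protocol~1 accepts with probability at least $1-\beta$.
\end{theorem}
\begin{proof}
By~\eqref{eq:law} and Lemma~\ref{lem:tails}, it rejects with probability at most $\Pr[\|U\|^2\ge1+2\gamma+2\gamma^2]\le\beta$.
\end{proof}

\begin{theorem}[Soundness]\label{thm:sound}
Let $\gamma<1/2$ and $\rho^2\ge\tau^2/(1-2\gamma)-kS\sigma_v^2$. If the verifiers are honest and $\|\sum_iz_i\|\ge\rho$, then Protocol~1 accepts with probability at most $\beta$.
\end{theorem}
\begin{proof}
By~\eqref{eq:law} and Lemma~\ref{lem:tails}, it accepts with probability at most $\Pr[\|U\|^2\le1-2\gamma]\le\beta$.
\end{proof}

These are the thresholds of~\cite[Theorems~13 and~14]{Tal22}, written in terms of $\gamma$. For example, $k=\lceil16\ln(1/\beta)\rceil$ and the smallest allowed $\tau$ permit $\rho^2=(13+9kS\sigma_v^2)/4$.\footnote{The informal discussion in~\cite{Tal22} takes $k$ of order $\sqrt{\ln(1/\beta)}$. For small $\beta$ this violates $\gamma<1/2$, and we do not claim the estimate derived from that choice.}

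We now turn to the main result. The simulator runs Protocol~1 on input $0$ against the given strategy of $T$. It does not need the output.

\begin{theorem}[DZK]\label{thm:dzk}
Let $T$ be a proper subset of the verifiers, and suppose that
\[
\sigma_v^2\ge\Big(1+\frac{2L}k\Big)\frac{2L+\eps}{\eps^2}.
\]
\begin{enumerate}
\item[(a)] If $0\notin T$, then Protocol~1 is $(\eps,\delta)$-DZK against $T$.
\item[(b)] If $\sss^2\ge(2L'+\eps')/\eps'^2$, then Protocol~1 is $(\eps+\eps',\max\{\delta,\delta'\})$-DZK against $T$, whether or not $0\in T$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $x$ with $\|x\|\le1$, and let $h$ be the lowest-numbered verifier outside $T$.

\emph{The shift.} In an execution on $x$, make the replacements
\begin{equation}\label{eq:shift}
x\to0,\qquad\xi_h\to\xi_h+Wx,\qquad g_h\to g_h-x\ \ (\text{only if }h\ne0).
\end{equation}
By~\eqref{eq:shares}, the share $z_h$ decreases by $x$ and all other shares stay the same. Hence $y_h=Wz_h+\xi_h$ stays the same. Verifier~$h$ uses $z_h$ and $\xi_h$ only through $y_h$, so every message between verifiers stays the same, and so does the view of $T$. Put
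\[
Z=\Big(\frac{\xi_h}{\sigma_v},\frac{g_h}{\sss}\Big),\qquad
m=\Big(\frac{Wx}{\sigma_v},-\frac{x}{\sss}\Big),
\]
omitting the second components if $h=0$. Let $R$ consist of $W$ and all remaining coins, including those of $T$. We have shown that, as functions of the coins, the views on the two inputs satisfy
\[
\View_x(R,Z)=\View_0(R,Z+m).
\]
The simulator outputs $\View_0(R,Z)$, so Lemma~\ref{lem:shift} applies.

\emph{The moment.} Let $0<\lambda\le2L/\eps$ and $t=\lambda(\lambda+1)/(k\sigma_v^2)$. By hypothesis $k\sigma_v^2\ge(k+\lambda\eps)(\lambda+1)/\eps$, that is, $t\le\lambda\eps/(k+\lambda\eps)$. So~\eqref{eq:mgf} gives
\begin{equation}\label{eq:proj}
\E\exp\Big(\frac{\lambda(\lambda+1)}2\cdot\frac{\|Wx\|^2}{\sigma_v^2}\Big)
\le(1-t)^{-k/2}\le\Big(1+\frac{\lambda\eps}k\Big)^{k/2}\le e^{\lambda\eps/2}.
\end{equation}
If $h=0$, take $\lambda=2L/\eps$. The error in Lemma~\ref{lem:shift} is at most $e^{-\lambda\eps/2}=\delta$. This proves (a), and also (b) in this case.

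If $h\ne0$, take $\lambda=\min\{2L/\eps,\,2L'/\eps'\}$. Then $(\lambda+1)/\sss^2\le\eps'$, so the second component of $m$ multiplies~\eqref{eq:proj} by at most $e^{\lambda\eps'/2}$. Lemma~\ref{lem:shift} with parameter $\eps+\eps'$ now has error at most $e^{-\lambda(\eps+\eps')/2}\le\max\{\delta,\delta'\}$.
\end{proof}

\begin{corollary}[{\cite[Theorems~15 and~16]{Tal22}}]\label{cor:original}
Let $\eps\le2\ln(4/\delta)$ and $\eps'\le2\ln(4/\delta')$, which holds in particular for all $\eps,\eps'\le2$. Let $c_\delta^2=1+2\sqrt{L/k}+2L/k$ and $\sigma_v\ge2c_\delta\sqrt{\ln(4/\delta)}/\eps$. Then Protocol~1 is $(\eps,\delta)$-DZK against every set of verifiers that omits Verifier~$0$. If also $\sss\ge2\sqrt{\ln(2/\delta')}/\eps'$, it is $(\eps+\eps',\delta+\delta')$-DZK against every proper subset of the verifiers.
\end{corollary}
\begin{proof}
We have $c_\delta^2\ge1+2L/k$, $2L+\eps\le4\ln(2/\delta)$ and $2L'+\eps'\le4\ln(2/\delta')$. So the hypotheses of Theorem~\ref{thm:dzk} hold.
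\end{proof}

In the same range of $\eps$, the same comparison turns Theorem~\ref{thm:share} into~\cite[Theorem~12]{Tal22}, whose hypothesis is $(S-|T|)\sss^2\ge4\ln(2/\delta)/\eps^2$.

\begin{remark}\label{rem:large}
Corollary~\ref{cor:original} fails if its range restriction is dropped, for the reason that the classical Gaussian calibration fails at large $\eps$~\cite{BW18}. Let $S=2$ and $T=\{0\}$, and let Verifier~$0$ always accept, so that the output is constant. Fix a unit vector $u$. The event $\langle z_0,u\rangle\ge0$ has probability at most $\exp(-1/(2\sss^2))$ on input $-u$, and so does its complement on input $u$. If one distribution is $(\eps+\eps',\delta+\delta')$-close to both views, then adding its probabilities of these two events gives
\[
1\le2\exp\big(\eps+\eps'-1/(2\sss^2)\big)+2(\delta+\delta').
\]
For $\delta+\delta'<1/2$ and $\sss=2\sqrt{\ln(2/\delta')}/\eps'$, this is false once $\eps'$ is large.
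\end{remark}

\section{Application to Robust Summation}\label{sec:sum}

The summation protocol of~\cite[Algorithms~5 and~6]{Tal22} is as follows. A superscript $j$ marks the quantities that belong to client $j$.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Protocol 2: Robust summation.}
\begin{enumerate}
\item All clients send their shares. The verifiers run the rest of Protocol~1 for each client, with one common $W$ and independent noise.
\item Verifier~$0$ announces the set $J^*$ of clients that reached every verifier and were accepted.
\item Each Verifier~$i$ computes $s_i=\sum_{j\in J^*}z_i^j$. Verifier~$0$ collects these and outputs $a=\sum_is_i$.
\end{enumerate}
\end{minipage}}
\end{center}

We state privacy in a form that lets several inputs change together, since a single input cannot change while the sum stays fixed.

\begin{theorem}\label{thm:sum}
Let the parameters be as in Theorems~\ref{thm:complete}, \ref{thm:sound} and~\ref{thm:dzk}.
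\begin{enumerate}
\item[(i)] If everyone is honest, then $a=\sum_jx_j$ with probability at least $1-n\beta$.
\item[(ii)] If the verifiers are honest, then $\Pr[\|a-a_{-j}\|>\rho]\le\beta$ for every client $j$.
\item[(iii)] Let $T$ be a coalition that omits some verifier, and let $C$ be the set of clients outside $T$. There is a simulator, given only reference vectors $(x'_j)_{j\in C}$ and the output, whose view is close to the real one, with the parameters of Theorem~\ref{thm:dzk}, whenever $\sum_{j\in C}\|x_j-x'_j\|^2\le1$.
\end{enumerate}
\end{theorem}

The privacy requirement of Section~\ref{sec:sumdef} for client $j$ is the case $x'_j=0$ and $x'_\ell=x_\ell$ for $\ell\ne j$.

\begin{proof}
(i) By Theorem~\ref{thm:complete} and a union bound, all clients are accepted with probability at least $1-n\beta$. In that case $a=\sum_j\sum_iz_i^j=\sum_jx_j$.

(ii) Client $j$ does not affect the tests of other clients. So $a-a_{-j}$ equals $\sum_iz_i^j$ if $j\in J^*$, and is zero otherwise. Now apply Theorem~\ref{thm:sound}.

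(iii) Let $h$ be as before, and put $\Delta_j=x_j-x'_j$. The simulator runs Protocol~2 on the reference vectors, except that Verifier~$h$ adds $\sum_{j\in J^*\cap C}\Delta_j$ to $s_h$. This correction is determined by the output and the reference vectors.

For each $j\in C$, shift the coins as in~\eqref{eq:shift}, with $\Delta_j$ in place of $x$. Compare the simulation on the shifted coins with the real execution on the original coins. Each $z_h^j$ is smaller by $\Delta_j$, while the other shares and each $y_h^j$ agree. So all messages between verifiers agree until $s_h$ is computed, and the correction makes $s_h$ agree as well. The views are therefore identical, and Lemma~\ref{lem:shift} applies with
\[
\|m\|^2=\frac1{\sigma_v^2}\sum_{j\in C}\|W\Delta_j\|^2+\frac1{\sss^2}\sum_{j\in C}\|\Delta_j\|^2 .
\]
The second term is absent if $h=0$, and is at most $1/\sss^2$ otherwise. For the first term, write $\Delta_j=\sqrt{w_j}\,u_j$ with $\|u_j\|=1$, so that $\sum_jw_j\le1$. With $t$ as in~\eqref{eq:proj}, convexity and~\eqref{eq:mgf} give
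\[
\E\exp\Big(\frac{kt}2\sum_jw_j\|Wu_j\|^2\Big)
\le\Big(1-\sum_jw_j\Big)+\sum_jw_j(1-t)^{-k/2}\le(1-t)^{-k/2}.
\]
Thus both terms obey the bounds used in Theorem~\ref{thm:dzk}, and the same choices of $\lambda$ finish the proof.
\end{proof}

The protocol in~\cite{Tal22} optionally aborts when $J^*$ is too small. The shift preserves $J^*$, so privacy is unaffected. The proof of (ii) then bounds the probability that neither execution aborts and the outputs differ by more than $\rho$.

\subsection{On Hiding All Clients at Once}

The identity of views in the last proof holds for arbitrary $\Delta_j$. Taking every $x'_j=0$ gives a guarantee in the style of local differential privacy. The view of $T$ is a function of the output, of coins that are independent of the inputs, and of one report $(\xi_h^j+Wx_j,\;g_h^j-x_j)$ per honest client, with the second component omitted if $h=0$. By the proof of Theorem~\ref{thm:dzk}, each report, taken jointly with $W$, is close to a distribution that depends on no input at all.

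One may instead want the whole view to be close to a simulation that knows none of the honest inputs. Since $m$ depends only on the ratios $\Delta_j/\sigma_v$ and $\Delta_j/\sss$, the proof of (iii) gives this when both noise scales are multiplied by $\sqrt n$. For $\sss$, this growth is necessary. Let $S=2$, let $n$ be even, and let a corrupt Verifier~$0$ accept everyone. For a unit vector $u$, the inputs $x_j=(-1)^ju$ and their negatives both have sum zero. Under these two inputs, $n^{-1/2}\sum_j(-1)^j\langle z_0^j,u\rangle$ is distributed as $\N(\pm\sqrt n,\sss^2)$. The argument of Remark~\ref{rem:large} then forces $\sss=\Omega(\sqrt n)$ for any fixed privacy parameters with $\delta+\delta'<1/2$.

\end{document}
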